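\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tG}{\tilde G}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Gaussian fluctuations around finite free point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Add noise to an arbitrary pair of matrices with $k$ columns and at least $k$ rows in total. Marcus computed the expected characteristic polynomial attached to the generalized singular values of the noisy pair, and saw in simulations that its roots follow them closely. We prove a sharp form of this observation. Assume that the noise has independent entries with bounded moments, matching a real ($\beta=1$) or complex ($\beta=2$) Gaussian to third order. At any given noise level, the number of squared generalized singular values above a given threshold is then within bounded Wasserstein distance of the number of roots above it plus a centered Gaussian of variance at most $\log k/(\beta\pi^2)$. The error bound does not depend on the pair, the dimensions, the noise level or the threshold. For Gaussian noise we also show that, with probability tending to one as $k\to\infty$, the two counts differ at no threshold by more than $(\pi^{-1}\sqrt{2/\beta}+o(1))\log k$. Neither constant can be lowered.
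\end{abstract}

\section{Introduction}

Write $\MM_{m,k}$ for the $m\times k$ matrices over $\mathbb R$ (the case $\beta=1$) or $\mathbb C$ (the case $\beta=2$), and fix positive integers with $n=n_1+n_2\ge k$. Call a random $X\in\MM_{n,k}$ \emph{admissible} if its entries are independent, have the same mixed moments of order at most three as a standard Gaussian over the same field, and satisfy\footnote{No attempt was made to optimize the exponent.} $\E|X_{li}|^{2000}\le\mathfrak m$. This includes the noise of \cite{marcus}, whose entries are real and symmetrically distributed, with variance one and bounded moments. For $A\in\MM_{n_1,k}$, $B\in\MM_{n_2,k}$ and $\theta>0$, put
\[
\begin{bmatrix}A_\theta\\B_\theta\end{bmatrix}=\begin{bmatrix}A\\B\end{bmatrix}+\sqrt\theta X,\qquad W_1=A_\theta^*A_\theta,\qquad W_2=B_\theta^*B_\theta .
\]
The squared generalized singular values of the noisy pair are the eigenvalues of $(W_1+W_2)^{-1}W_1$ on the range of $W_1+W_2$. The number of them that exceed $u\in(0,1)$ is
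\[
N(u)=\#\{\text{negative eigenvalues of }(u-1)W_1+uW_2\}.
\]

The main result of Marcus \cite{marcus} describes the evolution of $p_\theta(x,y,z)=\E\det[xI+yW_1+zW_2]$. This polynomial is the image of $p_0$ under the linear map
\[
x^iy^jz^l\mapsto(1+\theta y\partial_x)^{n_1-j}(1+\theta z\partial_x)^{n_2-l}\{x^iy^jz^l\},
\]
which leads to a differential equation for the roots of $h_\theta(u)=p_\theta(0,u-1,u)$. These $k$ roots lie in $[0,1]$ (see Section~\ref{sec:return}) and form the finite free point process. Let $N_\infty(u)$ be the number of them that exceed $u$. In \cite{marcus} the roots are compared with the random values by simulation, which leaves three questions.
\begin{description}
\item[1. The mean:] How far can $\E N(u)$ be from $N_\infty(u)$?
\item[2. The law:] What is the distribution of $N(u)-N_\infty(u)$, and how does it depend on $\beta$?
\item[3. The worst threshold:] How large can $\sup_u|N(u)-N_\infty(u)|$ be?
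\end{description}
Our main theorem answers \textbf{1.} and \textbf{2.} up to a bounded error. Here $\mathfrak g$ is a standard real Gaussian and $d_W$ is the Wasserstein distance defined by $1$-Lipschitz test functions.

\begin{theorem}\label{thm:main}
Let $n_1+n_2\ge k$. For all $A,B$, all $\theta>0$ and all $u\in(0,1)$ there is a number $v=v(A,B,\theta,u)\in[0,\log k]$ such that, with $\sigma=\pi^{-1}\sqrt{v/\beta}$, every admissible noise satisfies
\[
d_W\big(N(u),\,N_\infty(u)+\sigma\mathfrak g\big)\le C\qquad\text{and}\qquad\big|\sqrt{\operatorname{Var}N(u)}-\sigma\big|\le C .
\]
In particular $|\E N(u)-N_\infty(u)|\le C$. The constant $C$ depends only on $\mathfrak m$.
\end{theorem}

Nothing is assumed about the norms, ranks or relative position of $A$ and $B$, about the ratios of the dimensions, or about the position of $u$ in the spectrum. For fixed $\mathfrak m$, it follows that $N(u)$ obeys a central limit theorem centered at $N_\infty(u)$ whenever its variance diverges. The number $v$ is given by \eqref{eq:v}. For a real pair it is the same for real and complex noise, so up to a bounded error $\beta$ enters only through the factor $\beta^{-1/2}$ in front of the Gaussian. This gives a precise meaning to the proposal in \cite{marcus} that the polynomial describes $\beta=\infty$.

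For Gaussian noise we can also answer \textbf{3.} Put $\sigma_k=\pi^{-1}\sqrt{(\log k)/\beta}$.

\begin{theorem}\label{thm:sup}
Let $n_1+n_2\ge k$ and let $X$ have independent standard Gaussian entries. There is an absolute constant $C$ such that for all $A,B$ and all $\theta,s>0$,
\[
\PP\Big[\sup_{0<u<1}|N(u)-N_\infty(u)|>(\sigma_k+C)s\Big]\le4ke^{-s^2/2}.
\]
\end{theorem}

Taking $s=\sqrt{2\log k}+1$ bounds the supremum by $\pi^{-1}\sqrt{2/\beta}\,\log k+O(\sqrt{\log k})$ with probability tending to one. Section~\ref{sec:sharp} shows that this leading constant and the bound $v\le\log k$ are asymptotically attained, and that the error in Theorem~\ref{thm:main} cannot be made $o(1)$.

\subsection{Conventions}

The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, except that they may depend on $\mathfrak m$ when the noise is not Gaussian. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\HH$ for the open upper half-plane. A numerical subscript on a function of $z=(z_1,z_2)$ is a partial derivative. We use the Burkholder--Davis--Gundy inequality in the form $\|\mathcal N\|_p\le C\sqrt p\,\|\langle\mathcal N\rangle\|_{p/2}^{1/2}$, for $p\ge2$ and continuous martingales started at zero \cite{davis}.

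\subsection{Some earlier results}

When $A=B=0$ and the noise is Gaussian, the model is the Jacobi ensemble. Killip \cite{killip} proved a central limit theorem for its counting function, and Dai and Lu \cite{dailu} proved optimal rigidity in the unitary case. Erd\H os and Farrell \cite{ef} proved a local law for $A=B=0$ with general entries.

Each of our three questions has been answered for some ensembles without a deformation. G\"otze and Tikhomirov \cite{gt1,gt2} bounded the error in the mean count by a constant for Wigner and sample covariance matrices. Gaussian fluctuations were found by Gustavsson \cite{gus} and O'Rourke \cite{orourke}. Landon, Lopatto and Sosoe \cite{lls} extended them to the bulk of one-cut Wigner-type matrices, and also computed the correction to the mean. The sharp constant for the largest deviation is due to Claeys, Fahs, Lambert and Webb \cite{cflw} for unitary ensembles and to Bourgade, Lopatto and Zeitouni \cite{blz} for Wigner matrices.

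With a deformation, Huang and Landon \cite{hl} proved rigidity up to polylogarithmically many indices for Dyson Brownian motion at short times, and general deformations of Wigner matrices are studied in \cite{ceh}. The closest work on a noncommuting rectangular model that we know is that of Hu, Hu and Bai \cite{hhb}. They treat $A+\Sigma^{1/2}X$ with bounded data and comparable dimensions, and obtain rigidity up to a factor $n^\epsilon$, as well as edge universality, at a regular rightmost edge. On the polynomial side, the finite free convolutions of \cite{mss} approximate free convolutions in Kolmogorov distance \cite{fujie}.

\subsection{Some remarks on the proof}

The generalized singular values do not satisfy a closed stochastic equation, as \cite{marcus} observes. We work instead with the logarithm of a determinant in two complex variables (Section~\ref{sec:tool}). The random determinant and its expectation solve one equation with different values of $\beta$, and we follow both along the same characteristics (Section~\ref{sec:bm}). Logarithmic losses are avoided because the noise is dominated by the rate at which the characteristics change hyperbolic lengths (Lemma~\ref{lem:noise}). Section~\ref{sec:gauss} extracts the Gaussian, and Section~\ref{sec:general} passes to general noise.

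Several ideas are borrowed. Characteristics were used for local laws in \cite{hl,vsw} and for products of resolvents in \cite{ces}. The fixed point argument in Lemma~\ref{lem:flow} is that of \cite{hrs}. A $2\times2$ stability matrix like ours appears in \cite{hhb}, and a log-determinant correction to the mean appears in \cite{lls}. Local laws without logarithmic loss were proved for other models in \cite{cms,bmp}. The interpolation and the self-consistent comparison across scales in Section~\ref{sec:general} follow the method of Knowles and Yin \cite{ky}.

\section{A tool for counting negative eigenvalues}\label{sec:tool}

\subsection{A characteristic polynomial in two variables}

Let $k\le n$ and let $H\in\MM_{k+n,k+n}$ be any Hermitian matrix. Let $P_1$ and $P_2$ be the projections onto the first $k$ and the last $n$ coordinates. The indices $i$ and $l$ will run over these two blocks respectively. We identify a pair $z=(z_1,z_2)$ with the matrix $z_1P_1+z_2P_2$, and set
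\[
\hat X=\begin{bmatrix}0&X^*\\X&0\end{bmatrix},\qquad Q(z)=\det[H+\hat X+z],\qquad q=\E Q .
\]
A polynomial is \emph{stable} if it does not vanish when all its variables lie in $\HH$. The formula in the next lemma is that of \cite{marcus}, written for general $H$.

\begin{lemma}\label{lem:stable}
For $t\ge0$, the polynomial $\E\det[H+\sqrt t\hat X+\operatorname{diag}(d)]$ is stable in $d_1,\dots,d_{k+n}$ and is the same for all admissible $X$. Moreover $\E\det[H+\sqrt t\hat X+z]=e^{-t\partial_1\partial_2}\det[H+z]$.
\end{lemma}
\begin{proof}
The determinant is affine in each entry, so averaging over $X_{li}$ applies $1-t\partial_{d_i}\partial_{d_l}$. This operator sends stable polynomials to stable polynomials or to zero \cite{ls,bb}. Here it preserves the top coefficient, and $\det[H+\operatorname{diag}(d)]$ is stable. On multiaffine polynomials the product of these operators is $\exp(-t\sum_{i,l}\partial_{d_i}\partial_{d_l})$, which gives the formula.
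\end{proof}

For $F=Q$ or $q$, let $\ind F$ be the number of positive roots of the real-rooted polynomial $F(w,w)$. Thus $\ind Q$ counts the negative eigenvalues of $H+\hat X$. The function $\log F$ on $\HH^2$ extends continuously to the boundary points where $F\ne0$, and we take the branch that is real when $z_1,z_2$ are large and positive. Then $\im\log F(w,w)=\pi\ind F$ for small $w>0$, and also for $w=0$ if $F(0)\neq0$. We will prove the following.

\begin{theorem}\label{thm:index}
Let $k\le n$, suppose $q(0)\ne0$, and put $\Delta=\ind Q-\ind q$. There is $v=v(H)\in[0,\log k]$ such that, with $\sigma=\pi^{-1}\sqrt{v/\beta}$, every admissible $X$ satisfies
\[
d_W(\Delta,\sigma\mathfrak g)\le C\qquad\text{and}\qquad\big|\|\Delta\|_2-\sigma\big|\le C .
\]
For Gaussian $X$ we also have $\PP[|\Delta|>(\sigma_k+C)s]\le2e^{-s^2/2}$ for all $s>0$.
\end{theorem}

As polynomials in $z_1$, both $Q$ and $q$ have degree $k$ and leading coefficient $\det[H_{22}+z_2]$, where $H_{22}$ is the lower right block of $H$. Their roots lie outside $\HH$ when $z_2\in\HH$. Hence $\im\log F-\im\log\det[H_{22}+z_2]\in[0,\pi k]$ for both, and so
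\begin{equation}\label{eq:trivial}
|\Delta|\le k .
\end{equation}

\subsection{Potentials}

Call a holomorphic $f$ on $\HH^2$ a \emph{potential} if $\im f_1,\im f_2<0$. Stability makes $\log Q$ and $\log q$ potentials. With $\eta=\im z$, define
\[
L_a[f]=-\eta_a\im f_a,\qquad T_{ab}[f]=\eta_a\eta_bf_{ab}\qquad(a,b\in\{1,2\}).
\]
The Schwarz--Pick lemma says that a holomorphic $g:\HH^2\to\pm\HH$ does not increase hyperbolic distance, where $\HH^2$ carries the larger of the two coordinate distances. In particular
\begin{equation}\label{eq:pick}
\eta_1|g_1|+\eta_2|g_2|\le|\im g| .
\end{equation}
Every potential therefore satisfies $|T_{a1}|+|T_{a2}|\le L_a$.

\begin{lemma}\label{lem:moves}
Let $f$ be a potential and let $z'$ be obtained from $z$ by increasing imaginary parts.
\begin{enumerate}
\item[(a)] If $\eta_1,\eta_2$ are multiplied by the same factor, then $\eta_a|f_a(z)-f_a(z')|\le L_a[f](z')$ for $a=1,2$.
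\item[(b)] If only $\eta_2$ changes, the same bound holds for $a=2$, and $\eta_1|f_1(z)-f_1(z')|\le L_2[f](z')-L_2[f](z)$. The same is true with the indices exchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
If $g:\HH\to-\HH$ is holomorphic, then $|g'(\ii s)|\le|\im g(\ii s)|/s$. So $s|\im g(\ii s)|$ is nondecreasing, and $|g(\ii)-g(\ii r)|\le r|\im g(\ii r)|\int_1^rs^{-2}ds$. Applying this to $f_a(\re z+w\eta)$ and to $f_2(z_1,\re z_2+w\eta_2)$ gives (a) and the first part of (b). For the second part, the derivative of $L_2$ in $\log\eta_2$ is $L_2-\re T_{22}\ge|T_{12}|$, while that of $\eta_1f_1$ has modulus $|T_{12}|$.
\end{proof}

The index can be read from a potential at any purely imaginary point.

\begin{lemma}\label{lem:smooth}
Let $F=Q$, or let $F=q$ with $q(0)\ne0$. At $z=\ii\eta$ put $f=\log F$ and
\[
\Phi[F]=\im f-\re(\eta_1f_1+\eta_2f_2),\qquad\Psi[F]=L_1[f]+L_2[f].
\]
Then $|\pi\ind F-\Phi[F]|\le\pi\Psi[F]$.
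\end{lemma}
\begin{proof}
Write $F(w\eta)=\eta_1^k\eta_2^n\prod_j(w+\rho_j)$ with real $\rho_j$. Exactly $\ind F$ of the $\rho_j$ are negative. For $Q$ this is Sylvester's law of inertia, and for $q$ it follows by evaluating $\im\log q(0)$. Now
\begin{equation}\label{eq:phi}
\Psi=\sum_j\frac1{1+\rho_j^2},\qquad\Phi=\sum_j\varphi(\rho_j),\qquad\varphi(\rho)=\arg(\ii+\rho)-\frac\rho{1+\rho^2}=\int_\rho^\infty\frac{2\,dx}{(1+x^2)^2}.
\end{equation}
For $\rho\ge0$ we have $0\le\varphi(\rho)=\pi-\varphi(-\rho)\le\pi/(1+\rho^2)$.
\end{proof}

When $f=\log\det[H'+z]$ with $H'$ Hermitian, we write
\[
G=(H'+z)^{-1},\qquad K=\eta^{1/2}G\eta^{1/2}.
\]
The matrix $K$ is the inverse of a Hermitian matrix plus $\ii$. Hence $\|K\|\le1$, $\|K+\ii/2\|=1/2$, and
\begin{equation}\label{eq:ward}
KK^*=K^*K=-\im K,\qquad L_a[f]=\|P_aK\|_F^2=\|KP_a\|_F^2,\qquad T_{ab}[f]=-\Tr[P_aKP_bK].
\end{equation}

\section{Brownian motion}\label{sec:bm}

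\subsection{The free flow}

We compare both polynomials with a third, deterministic, object. Let $\Lambda^0(z)=\log\det[H+z]$.

\begin{lemma}\label{lem:flow}
For $t\ge0$ and $z\in\HH^2$, the equation $z=\omega+t(\Lambda^0_2(\omega),\Lambda^0_1(\omega))$ has a unique solution $\omega=(\omega_1,\omega_2)\in\HH^2$. It is smooth in $t$ and holomorphic in $z$. The function $U(t,z)=\Lambda^0(\omega)+t\Lambda^0_1(\omega)\Lambda^0_2(\omega)$ is a potential with
\[
\nabla U(t,z)=\nabla\Lambda^0(\omega),\qquad\partial_tU=-U_1U_2 .
\]
The Jacobian $J(t,z)=\det[\partial z/\partial\omega]$ satisfies $0<|J|\le4$ and $|\im\log J|<\pi$, where $\log J=0$ at $t=0$.
\end{lemma}
\begin{proof}
Write $\Omega=\im\omega$. We have $\im\Lambda^0_a<0$ and $|\Lambda^0_a|\le n/\Omega_a$. So for large $R$, the map $\omega\mapsto z-t(\Lambda^0_2,\Lambda^0_1)$ sends the domain $\{\Omega_a>\eta_a/2,\ |\omega_a-z_a|<R\}$ into a compact subset of itself, and every fixed point in $\HH^2$ lies in this domain. By the Earle--Hamilton theorem such a map has exactly one fixed point. Next,
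\begin{equation}\label{eq:S}
\frac{\partial z}{\partial\omega}=I+\mathcal S,\qquad\mathcal S=t\begin{bmatrix}\Lambda^0_{12}&\Lambda^0_{22}\\\Lambda^0_{11}&\Lambda^0_{12}\end{bmatrix},\qquad|\mathcal S_{a1}|\Omega_1+|\mathcal S_{a2}|\Omega_2\le\Omega_a-\eta_a,
\end{equation}
where the inequality is \eqref{eq:pick}. Both eigenvalues of $\mathcal S$ thus lie in the open unit disc. This gives the bounds on $J$ and, by the implicit function theorem, the regularity of $\omega$. The identities for $U$ follow by differentiation.
\end{proof}

From now on $L_a$ and $T_{ab}$ without brackets refer to $U$. The \emph{characteristic} ending at $(t,z)$ is the segment $z(s)=\omega+s(U_2,U_1)$, $0\le s\le t$. Along it $\nabla U$ is constant, and for each $s$ the map $z\mapsto z(s)$ is a holomorphic self-map of $\HH^2$. We put $\eta(s)=\im z(s)$ and use the clock $d\tau=ds/(\eta_1(s)\eta_2(s))$. Direct calculation gives
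\begin{equation}\label{eq:char}
dL_1=dL_2=-L_1L_2\,d\tau,\qquad d\log\eta_1=-L_2\,d\tau,\qquad\log J(t,z)=2\int_0^tT_{12}\,d\tau ,
\end{equation}
the last being Liouville's formula. If $L_1,L_2\ge\ell$ at the endpoint, the first identity gives
\begin{equation}\label{eq:clock}
\int_0^td\tau\le\ell^{-1},\qquad\int_0^t(L_1+L_2)^{1/2}\,d\tau\le C\ell^{-1/2}.
\end{equation}

\subsection{Three values of $\beta$}

For $\beta=1,2$, let $X(t)$ have independent standard Brownian entries over the corresponding field, and put $H(t)=H+\hat X(t)$ and $\Lambda(t,z)=\log\det[H(t)+z]$. For $\beta=\infty$, let $\Lambda(t,z)$ be the logarithm of $e^{-t\partial_1\partial_2}\det[H+z]$. In all cases set $c=2/\beta-1$. For $\beta=1,2$ and any matrix $Y$,
\begin{equation}\label{eq:ito}
dH\,Y\,dH=\big(\Tr[P_2Y]P_1+\Tr[P_1Y]P_2+c\,Y^{\intercal}_{\rm off}\big)dt,\qquad Y_{\rm off}=P_1YP_2+P_2YP_1 .
\end{equation}
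It\^o's formula then gives
\[
d\Lambda=(-\Lambda_1\Lambda_2+c\Lambda_{12})\,dt+\Tr[G\,dH].
\]
The same equation holds for $\beta=\infty$ without the martingale term, which we always read as zero in that case. Put $\psi=\Lambda-U$. Along the characteristic ending at $(t,z)$ the terms linear in $\nabla\psi$ cancel, leaving
\begin{equation}\label{eq:master}
\psi(t,z)=\frac c2\log J(t,z)+\int_0^t(c\psi_{12}-\psi_1\psi_2)(s,z(s))\,ds+\int_0^t\Tr[G(s,z(s))\,dH(s)].
\end{equation}
For $\beta=1,2$ the resolvent itself satisfies, along the characteristic,
\begin{equation}\label{eq:dG}
\eta^{1/2}\,dG\,\eta^{1/2}=-K\,d\mathsf H\,K+K\Xi K\,d\tau,\qquad\Xi=\eta_2\psi_2P_1+\eta_1\psi_1P_2+cK^\intercal_{\rm off}.
\end{equation}
Here $d\mathsf H=dH/\sqrt{\eta_1\eta_2}$ obeys \eqref{eq:ito} with $d\tau$ in place of $dt$.

\subsection{A local law at every point}

Let $\EE=\eta_1|\psi_1|+\eta_2|\psi_2|$. Note that $\sum_a|L_a[\Lambda]-L_a|\le\EE$ and $\|\Xi\|\le1+\EE$.

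\begin{proposition}\label{prop:local}
For $\beta\in\{1,2,\infty\}$, $t\ge0$, $z\in\HH^2$ and $p\ge2$,
\[
\|\EE(t,z)\|_p+\|T_{12}[\psi](t,z)\|_p\le C\sqrt p .
\]
\end{proposition}

We need two lemmas. The first moves any point to one where \eqref{eq:clock} is useful.

\begin{lemma}\label{lem:path}
Fix $t$ and $z$. Then $\EE(z)\le4k$. For $0<\ell<k$ there is a point $z'$, depending only on $U,z,\ell$, with $\re z'=\re z$ and
\[
L_1(z'),L_2(z')\ge\ell,\qquad\EE(z)\le6\EE(z')+12\ell .
\]
If $L_1(z)+L_2(z)\le2\ell$, then also $L_1(z'),L_2(z')\le3\ell$.
\end{lemma}
\begin{proof}
Suppose $\eta_a\to\infty$ while the other imaginary part does not decrease. Then $\omega-z$ stays bounded, and the Schur complement formula gives $L_a\to\operatorname{rank}P_a\ge k$. If $\eta_1\to\infty$ with $z_2$ fixed, then both $f=U$ and $f=\Lambda$ satisfy $L_1[f]\to k$, $f_1\to0$ and $f_2\to\Tr(H_{22}+z_2)^{-1}$. Lemma~\ref{lem:moves}(b) therefore gives $\EE\le4k$.

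We reach $z'$ in at most two moves. If $L_1+L_2<2\ell$, scale $\eta$ until the sum equals $2\ell$. Call the resulting point $z''$. Lemma~\ref{lem:moves}(a), applied to $U$ and $\Lambda$, gives $\EE(z)\le2\EE(z'')+4\ell$. If one of the $L_a(z'')$, say $L_2$, is below $\ell$, increase $\eta_2$ until $L_2=\ell$. By Lemma~\ref{lem:moves}(b), this changes $L_1$ by at most $\ell-L_2(z'')$, and $\EE(z'')\le3\EE(z')+4\ell$. The claims follow.
\end{proof}

The second lemma controls the noise. For $w\in\mathbb C^2$ with $|w_1|\ge|w_2|$, put
\[
\mathcal D[f]=2L_2[f]\,|w_1|^2+2\re\big(\bar w_1(T_{12}[f]w_1+T_{22}[f]w_2)\big).
\]
If $|w_2|>|w_1|$, exchange the indices.

\begin{lemma}\label{lem:noise}
If $f=\log\det[H'+z]$ with $H'$ Hermitian, then $\|(KwK)_{\rm off}\|_F^2\le\mathcal D[f]/2$.
\end{lemma}
\begin{proof}
Assume $|w_1|\ge|w_2|$ and let $V=P_2(Kw-w_1K^*)$. By \eqref{eq:ward},
\[
\|V\|_F^2\le2|w_1|^2L_2[f]-2\re\big(\bar w_1\Tr[P_2KwK]\big)=\mathcal D[f].
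\]
Also $VP_1=w_1P_2(K-K^*)P_1=-2\ii w_1P_2K^*KP_1$. Hence
\[
P_2KwKP_1=VKP_1+w_1P_2K^*KP_1=V(K+\ii/2)P_1,
\]
which has squared Frobenius norm at most $\mathcal D[f]/4$. For the other block, apply this to the transpose of $H'$, which has the same $f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
We claim that for a small absolute $\gamma\in(0,1)$ and all $\ell\ge2/\gamma$,
\begin{equation}\label{eq:claim}
L_1(t,z),L_2(t,z)\ge\ell\quad\Longrightarrow\quad\PP[\EE(t,z)>\ell]\le2e^{-\gamma^2\ell^2}.
\end{equation}
Given this, Lemma~\ref{lem:path} yields $\PP[\EE>18\ell]\le2e^{-\gamma^2\ell^2}$ at every point and for every $\ell\ge2/\gamma$. So $\|\EE\|_p\le C\sqrt p$, and Cauchy's formula on the circle of radius $\eta_2/2$ about $z_2$ bounds $T_{12}[\psi]$. It remains to prove \eqref{eq:claim}. The constants below do not depend on $\gamma$.

\emph{Step 1: higher derivatives.} Around the characteristic ending at $(t,z)$, use the coordinates
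\[
\zeta_a=\re z_a(s)+\ii\eta_a(s)\frac{1+\xi_a}{1-\xi_a},\qquad|\xi_a|<1 .
\]
Let $\mathcal B_s$ be the hyperbolic ball $|\xi_1|,|\xi_2|\le1/4$, and let $Y_s$ be the mean of $\EE(s,\cdot)$ over the torus $|\xi_1|=|\xi_2|=1/4$. Put $\lambda_s=(L_1+L_2)(s,z(s))$ and, with multi-indices $\nu$,
\[
Z_s=\max_{1\le|\nu|\le3}\ \max_{\zeta\in\mathcal B_s}\ \eta(s)^\nu|\partial^\nu\psi(s,\zeta)| .
\]
The coefficient of $\xi^\nu$ in $\eta_a(s)\psi_a$ is at most $CY_s4^{|\nu|}$ in modulus. In particular $L_a[\Lambda]\le\lambda_s+CY_s$ at the center. Schwarz--Pick, applied to $\Lambda_a$ and $U_a$, then gives $\eta_a(s)|\psi_a|\le C(\lambda_s+Y_s)$ for $|\xi_1|,|\xi_2|\le1/2$. So the same coefficient is also at most $C(\lambda_s+Y_s)2^{|\nu|}$. Take the geometric mean of the two bounds with weights $3/4$ and $1/4$, and sum the series and its derivatives on $\mathcal B_s$. This gives
\begin{equation}\label{eq:interp}
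Z_s^2\le C\big(Y_s^{3/2}\lambda_s^{1/2}+Y_s^2\big).
\end{equation}

\emph{Step 2: the gradient.} Let $\varsigma$ be the first time that $\int_0^sZ^2d\tau$ reaches $\gamma\ell$, or $t$ if there is no such time. By \eqref{eq:clock} and Cauchy--Schwarz, $\int_0^\varsigma Z\,d\tau\le1$. Fix $s\le t$, $\zeta\in\mathcal B_s$ and $b\in\{1,2\}$. Let $\zeta(r)$, $0\le r\le s$, be the characteristic ending at $(s,\zeta)$, and put
\[
w_a(r)=\frac{\im\zeta_b}{\im\zeta_a(r)}\,\frac{\partial\zeta_a(r)}{\partial\zeta_b}.
\]
By Schwarz--Pick, $|w_a(r)|\le1$ and $\zeta(r)\in\mathcal B_r$. So the clock $d\tau'$ of this characteristic is comparable to $d\tau$. Differentiate \eqref{eq:master} at $(s,\zeta)$ with respect to $\zeta_b$. Using \eqref{eq:pick} for $\log J+\ii\pi$, we get
\[
\im\zeta_b\,|\psi_b(s,\zeta)|\le C+C\int_0^s(Z+Z^2)\,d\tau+|\mathcal N(s)|,\qquad d\mathcal N=\Tr[KwK\,d\mathsf H],
\]
with $K$ and $d\mathsf H$ taken along $\zeta(r)$. By Lemma~\ref{lem:noise}, the real and imaginary parts of $\mathcal N$ have quadratic variation at most
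\[
C\int\mathcal D[\Lambda]\,d\tau'\le C\int\mathcal D[U]\,d\tau'+C\int Z\,d\tau .
\]
Differentiating $\dot\zeta=(U_2,U_1)$ and using \eqref{eq:char} gives $dw_1/d\tau'=L_2w_1+T_{12}w_1+T_{22}w_2$, and symmetrically for $w_2$. Hence, almost everywhere,
\[
\mathcal D[U]=\frac d{d\tau'}\max(|w_1|^2,|w_2|^2),
\]
so its integral is at most $1$. The martingale stopped at $\varsigma$ therefore has quadratic variation at most $C$. With $p=\gamma^2\ell^2\ge4$ we conclude that
\begin{equation}\label{eq:stopped}
\|1_{s\le\varsigma}\,\EE(s,\zeta)\|_p\le C(1+\gamma\ell+\sqrt p)\le C\gamma\ell\qquad(s\le t,\ \zeta\in\mathcal B_s).
\end{equation}

\emph{Step 3: removing the stopping time.} By Minkowski's inequality, \eqref{eq:stopped} also holds with $Y_s$ in place of $\EE(s,\zeta)$. Then \eqref{eq:interp} and \eqref{eq:clock} give
\[
\Big\|\int_0^\varsigma Z^2d\tau\Big\|_{p/2}\le C\big((\gamma\ell)^{3/2}\ell^{-1/2}+(\gamma\ell)^2\ell^{-1}\big)\le C\gamma^{3/2}\ell .
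\]
By Markov's inequality $\PP[\varsigma<t]\le(C\gamma^{1/2})^{p/2}$, and by \eqref{eq:stopped} $\PP[\varsigma=t,\ \EE(t,z)>\ell]\le(C\gamma)^p$. Both are at most $e^{-p}$ when $\gamma$ is small.
\end{proof}

\section{Gaussian noise}\label{sec:gauss}

We now take $t=1$ and $X=X(1)$, and assume $q(0)\ne0$. Then $L_a[\log q]\to0$ as $z\to0$. Proposition~\ref{prop:local} with $\beta=\infty$ shows that $L_1+L_2\le C$ at small imaginary points. By Lemma~\ref{lem:path} there is an absolute $\ell_0\ge4$ such that, whenever $\ell_0\le\ell<k$, we can choose
\begin{equation}\label{eq:point}
z=\ii\eta\quad\text{with}\quad\ell\le L_1(1,z),\,L_2(1,z)\le3\ell .
\end{equation}
Along the characteristic ending there, write $L_a(s)=L_a(s,z(s))$ and $\chi(s)=\|P_1KP_1\|_F^2$. The value $\chi(0)$ is deterministic. Define
\begin{equation}\label{eq:v}
v_\ell=\max\Big\{0,\ \log\frac{|J(1,z)|\,L_1(0)^2}{\ell\,(\ell+\chi(0))}\Big\},
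\end{equation}
and set $v_\ell=0$ if $\ell\ge k$. At time $0$ we have $L_1=-\im\Tr[P_1KP_1]$, so $L_1(0)^2\le k\chi(0)$ by Cauchy--Schwarz. Since $|J|\le4\le\ell$, this gives $v_\ell\le\log k$.

\begin{proposition}\label{prop:gauss}
Let $X$ be Gaussian, $q(0)\ne0$ and $\ell\ge\ell_0$. There is a coupling of $\Delta$ and $\mathfrak g$ such that
\[
\big\|\pi\Delta-\sqrt{v_\ell/\beta}\;\mathfrak g\big\|_p\le C(\ell+p/\ell)\qquad\text{for all }p\ge2 .
\]
\end{proposition}
\begin{proof}
By \eqref{eq:trivial} we may assume $\ell<k$. Let $\mathcal N$ be the imaginary part of the stochastic integral in \eqref{eq:master} at the point \eqref{eq:point}. Apply Lemma~\ref{lem:smooth} to $Q$ and $q$. The contributions of $U$ to $\Phi[Q]$ and $\Phi[q]$ cancel, and $\Psi\le6\ell+\EE$ in both cases. Now use \eqref{eq:master} for the given $\beta$ and for $\beta=\infty$. The term $\log J$ has bounded imaginary part, and the $ds$ integral has $L^p$ norm at most $Cp/\ell$ by Proposition~\ref{prop:local} and \eqref{eq:clock}. Since $\sqrt p\le\ell+p/\ell$, we obtain
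\begin{equation}\label{eq:mart}
\|\pi\Delta-\mathcal N\|_p\le C(\ell+p/\ell).
\end{equation}

Next we show that $\langle\mathcal N\rangle$ is nearly deterministic. Write $\approx$ for equality up to an error of $L^p$ norm at most $C(1+\sqrt p/\ell)$ for all $p\ge2$. By \eqref{eq:ward}, each off-diagonal block of $K$ has squared Frobenius norm $L_1[\Lambda]-\chi$. Therefore
\begin{equation}\label{eq:qv}
\begin{split}
\beta\langle\mathcal N\rangle&=4\int_0^1\|P_1(\im K)P_2\|_F^2\,d\tau=2\int_0^1\big(L_1[\Lambda]-\chi+\re T_{12}[\Lambda]\big)\,d\tau\\
&\approx2\log\frac{L_1(0)}\ell+\log|J|-2\int_0^1\chi\,d\tau .
\end{split}
\end{equation}
The last step uses Proposition~\ref{prop:local}, \eqref{eq:char} and \eqref{eq:clock}. In particular $\int L_1d\tau=\log(L_2(0)/L_2(1))$, and $L_1-L_2$ is a constant of modulus at most $2\ell$.

To find $\int\chi\,d\tau$, apply It\^o's formula to $\chi=\eta_1^2\Tr[P_1GP_1G^*]$ using \eqref{eq:dG}. Put $R=KP_1K^*$ and $R'=K^*P_1K$. By \eqref{eq:ward}, both have Frobenius norm $\|P_1(\im K)P_1\|_F\le\sqrt\chi$. There are four contributions.
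\begin{itemize}
\item The factor $\eta_1^2$ gives $-2L_2\chi\,d\tau$.
\item By \eqref{eq:ito}, the cross variation is $\Tr[d\mathsf H\,R\,d\mathsf H\,R']=\big(2\chi(L_1[\Lambda]-\chi)+O(\chi)\big)d\tau$.
\item H\"older's inequality for Schatten norms gives $\|P_1K\Xi KP_1\|_F\le\|\Xi\|\,\|R\|_F^{1/2}\|R'\|_F^{1/2}$. So the drift in \eqref{eq:dG} gives $O((1+\EE)\chi)\,d\tau$.
\item The martingale part $d\mathcal N'=-2\re\Tr[KP_1K^*P_1K\,d\mathsf H]$ has $d\langle\mathcal N'\rangle\le C\chi\,d\tau$.
\end{itemize}
Since $|L_1[\Lambda]-L_2|\le2\ell+\EE$, they add up to $d\chi=\big(-2\chi^2+O((\ell+\EE)\chi)\big)d\tau+d\mathcal N'$. Hence
\[
d\log(\ell+\chi)=\big(-2\chi+O(\ell+\EE)\big)d\tau+\frac{d\mathcal N'}{\ell+\chi}.
\]
The last term has total quadratic variation at most $C/\ell^2$, and $0\le\chi(1)\le3\ell+\EE$. It follows that $2\int\chi\,d\tau\approx\log(1+\chi(0)/\ell)$. Substituting in \eqref{eq:qv}, and using $\langle\mathcal N\rangle\ge0$, gives $\beta\langle\mathcal N\rangle\approx v_\ell$.

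By the Dambis--Dubins--Schwarz theorem, $\mathcal N=\mathsf B(\langle\mathcal N\rangle)$ for a Brownian motion $\mathsf B$, in a filtration for which $\langle\mathcal N\rangle$ is a stopping time. The difference $\mathcal N-\mathsf B(v_\ell/\beta)$ is a stochastic integral with quadratic variation $|\langle\mathcal N\rangle-v_\ell/\beta|$. Its $L^p$ norm is thus at most $C\sqrt p\,(1+\sqrt p/\ell)\le C(\ell+p/\ell)$. Combine this with \eqref{eq:mart}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index} for Gaussian noise]
The first two claims follow with $v=v_{\ell_0}$ and $p=2$. The tail bound is trivial for $s\le1$. For $s>1$, take $\ell=\ell_0s$ and $p=2s^2$. By Markov's inequality, the error in Proposition~\ref{prop:gauss} exceeds $Cs$ with probability at most $e^{-2s^2}$. Finally $v_\ell\le\log k$ and $\PP[|\mathfrak g|>s]\le e^{-s^2/2}$.
\end{proof}

\section{General noise}\label{sec:general}

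It remains to show that replacing Gaussian noise by admissible noise changes $\|\Delta\|_2$, and the law of $\Delta$ in the metric $d_W$, by a bounded amount. We will choose $\ell\ge\ell_0$ in terms of $\mathfrak m$ alone. Until then, constants do not depend on $\ell$. By \eqref{eq:trivial} we may assume $\ell<k$, and we take $z=\ii\eta$ as in \eqref{eq:point}. For $r\ge1$ put
\[
\omega=\omega(1,rz),\qquad\Omega=\im\omega,\qquad M=(H+\omega)^{-1},\qquad\varepsilon=\ell^{-1}r^{-1/2}.
\]

\subsection{A choice of weights}

\begin{lemma}\label{lem:ray}
For all $r\ge1$ we have $\min(r\eta_1\Omega_2,\,r\eta_2\Omega_1)\ge1/\varepsilon$.
\end{lemma}
\begin{proof}
At $r=1$ we have $\eta_1\Omega_2\ge\eta_1|\im U_1|\ge\ell$, and symmetrically. So it suffices to show that the logarithm of the smaller product has derivative at least $1/2$ in $\log r$. Say $\eta_1\Omega_2\le\eta_2\Omega_1$, and let $\mathsf s=\mathcal S_{11}=\mathcal S_{22}$. By \eqref{eq:S},
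\[
|\mathcal S_{12}|<(1-|\mathsf s|)\frac{\Omega_1}{\Omega_2},\qquad|\mathcal S_{21}|<(1-|\mathsf s|)\frac{\Omega_2}{\Omega_1},
\]
while inverting $I+\mathcal S$ gives
\[
\partial_2\omega_2=\Big(1+\mathsf s-\frac{\mathcal S_{12}\mathcal S_{21}}{1+\mathsf s}\Big)^{-1},\qquad\partial_1\omega_2=-\frac{\mathcal S_{21}}{1+\mathsf s}\,\partial_2\omega_2 .
\]
Hence $\re\partial_2\omega_2>0$ and $\eta_1|\partial_1\omega_2|\le\eta_2|\partial_2\omega_2|$. With \eqref{eq:pick}, the latter gives $r\eta_1|\partial_1\omega_2|\le\Omega_2/2$. So $r\,d\Omega_2/dr=\re(r\eta_1\partial_1\omega_2+r\eta_2\partial_2\omega_2)\ge-\Omega_2/2$, as required.
\end{proof}

In particular $\Omega_1\Omega_2\ge1/\varepsilon$. On the characteristic ending at $(1,rz)$ we have $\int_0^1\eta_a(s)^{-2}ds=(r\eta_a\Omega_a)^{-1}$, so Cauchy--Schwarz gives $\int_0^1d\tau\le\varepsilon$.

For an index $j$ in block $a$, put $\phi_j=\Omega_a|\im M_{jj}|$ and $\Sigma_j=\Omega_a^{1/2}\phi_j^{-1/4}$, and let $\Sigma=\operatorname{diag}(\Sigma_j)$. By \eqref{eq:ward}, the $j$th row and column of $\Omega^{1/2}M\Omega^{1/2}$ have squared length $\phi_j\in(0,1]$. So all entries of $\tilde M=\Sigma M\Sigma$ have modulus at most $1$. The sum of $\phi_j$ over block $a$ is $\Omega_a|\im U_a|\le\Omega_1\Omega_2$. Therefore the weights
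\begin{equation}\label{eq:kappa}
\kappa_{il}=\frac1{\Sigma_i\Sigma_l}=\frac{(\phi_i\phi_l)^{1/4}}{\sqrt{\Omega_1\Omega_2}}\qquad\text{satisfy}\qquad\kappa_{il}\le\sqrt\varepsilon,\qquad\sum_{i,l}\kappa_{il}^4\le1 .
\end{equation}
For any value of the noise, let $G=(H+\hat X+rz)^{-1}$ and $\tG=\Sigma G\Sigma$. By \eqref{eq:ward}, $\sum_i|G_{ji}|^2\le|G_{jj}|/(r\eta_1)$. With Lemma~\ref{lem:ray} this gives
\begin{equation}\label{eq:gain}
\sum_{i,l}\kappa_{il}^4|\tG_{ji}|^2\le\frac{\Sigma_j^2}{\Omega_2}\sum_i|G_{ji}|^2\le\varepsilon|\tG_{jj}| .
\end{equation}
The same final bound holds with $\tG_{ij}$, $\tG_{jl}$ or $\tG_{lj}$ in place of $\tG_{ji}$.

\subsection{Entries of the resolvent}

For $\alpha\in[0,1]$, let $X^\alpha$ have independent entries, each drawn from the law of $X_{li}$ with probability $\alpha$ and from the Gaussian law otherwise. For a function $g$ of the noise, $\frac d{d\alpha}\E g(X^\alpha)$ is a sum over entries. Each term is the difference between the means of $g$ after resampling that entry from the two laws. Let $\delta$ be the increment of the entry, and expand $g$ about $X^\alpha$ to third order in $(\re\delta,\im\delta)$, with remainder $R_{il}$. Given $X^\alpha$, the two Taylor polynomials have the same mean, because three moments match. Hence
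\begin{equation}\label{eq:lind}
\Big|\frac d{d\alpha}\E g(X^\alpha)\Big|\le\sum\E|R_{il}|,
\end{equation}
where the sum is over $i$, $l$ and the two laws. Note that $\E|\delta|^{2000}\le C$, and that the resampling adds $\kappa_{il}(\delta e_le_i^*+\bar\delta e_ie_l^*)$ to $\tG^{-1}$.

\begin{lemma}\label{lem:entries}
If $\ell$ is large enough in terms of $\mathfrak m$, then $\E|\tG_{jj'}|^{16}\le C$ for the noise $X^\alpha$, for all $j,j',\alpha$ and $r$.
\end{lemma}
\begin{proof}
Let $F(w)=|w|^{640}/(1+|w|^{640})$. Its derivatives of orders one to four are at most $C\min(1,|w|)^{636}$. Put $D=\tG_{jj'}-\tilde M_{jj'}$ and
\[
\Theta=\sup_{r,\alpha,j,j'}\varepsilon^{-80}\,\E F(D).
\]
This is finite, because for large $r$ the resolvent identity gives $|D|\le C'(1+\|X^\alpha\|)/r$ with $C'$ depending on $H$ and $z$. We will show that $\Theta\le C$.

\emph{Step 1: tails.} For $y\ge1$ and real $\rho$ we have $|(\rho+\ii r)^{-1}-(\rho+\ii yr)^{-1}|\le y\,|\im(\rho+\ii yr)^{-1}|$. The spectral theorem for $\eta^{-1/2}(H+\hat X)\eta^{-1/2}$ then gives
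\[
|G_{jj'}(r)-G_{jj'}(yr)|\le y\,|G_{jj}(yr)G_{j'j'}(yr)|^{1/2}.
\]
By Schwarz--Pick, $\Omega_a$ and $|\im M_{jj}|$ change by a factor of at most $y$ between $r$ and $yr$, so $\Sigma_j(r)\le\sqrt y\,\Sigma_j(yr)$. Thus if the entries $jj$, $jj'$ and $j'j'$ of $\tG-\tilde M$ have modulus at most $1$ at $yr$, then $|\tG_{jj'}|\le4y^2$ at $r$. The hypothesis fails with probability at most $6\Theta\varepsilon^{80}y^{-40}$, so
\begin{equation}\label{eq:tail}
\PP[|\tG_{jj'}|>x]\le C\Theta\varepsilon^{80}x^{-20}\qquad(x\ge4).
\end{equation}

\emph{Step 2: the case $\alpha=0$.} Follow \eqref{eq:dG} along the characteristic ending at $(1,rz)$, keeping $\Sigma$ fixed. The resolvent starts at $M$. Stop when one of the same three entries of $\tG-\tilde M$ reaches modulus $1$. Until then $|\tG_{jj}|,|\tG_{j'j'}|\le2$, so by \eqref{eq:ward} each of the three has drift at most $C(1+\EE)d\tau$ and quadratic variation at most $C\,d\tau$. Since $\int d\tau\le\varepsilon$, Proposition~\ref{prop:local} gives $\E F(D)\le C\varepsilon^{320}$.

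\emph{Step 3: the derivative in $\alpha$.} Apply \eqref{eq:lind} to $g=F(D)$. For given $i,l$, write $\kappa=\kappa_{il}$ and
\[
S=1+\max_{m,m'\in\{i,l,j,j'\}}|\tG_{mm'}|,\qquad\mathcal A=|\tG_{ji}|^2+|\tG_{jl}|^2+|\tG_{ij'}|^2+|\tG_{lj'}|^2\le4S^2 .
\]
Let $D(s)$ be the value of $D$ after the increment $s\delta$. The resolvent expansion gives
\[
|D^{(m)}(s)|\le C(\kappa|\delta|)^mS^{m-1}\mathcal A\qquad(1\le m\le4).
\]
This holds at $s=0$ always, and on $[0,1]$ if $\kappa|\delta|S\le1/4$. In the latter case the chain rule gives
\begin{equation}\label{eq:rem}
|R_{il}|\le C\kappa^4|\delta|^4S^6\mathcal A\,\max_{0\le s\le1}\min(1,|D(s)|)^{636}.
\end{equation}
If $\kappa|\delta|S>1/4$, we bound $F$ by $1$ and the Taylor terms one by one. In both cases $|R_{il}|\le C\kappa^4|\delta|^4S^8$.

Call a term \emph{good} if $|\delta|,S\le\varepsilon^{-1/22}$. For large $\ell$, \eqref{eq:kappa} shows that \eqref{eq:rem} applies to good terms, and that $|D(s)-D|\le C\varepsilon^{1/8}$ for them. By \eqref{eq:gain}, the sum of $\kappa^4\mathcal A$ over the good terms is at most $C\varepsilon^{21/22}$. Their remainders therefore sum to at most
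\[
C\varepsilon^{1/2}\big(\min(1,|D|)+\varepsilon^{1/8}\big)^{636}\le C\big(F(D)+\varepsilon^{80}\big).
\]
For the other terms, \eqref{eq:tail} and the moment bound on $\delta$ give
\[
\E\big[|\delta|^4S^8;\text{ not good}\big]\le\E\big[|\delta|^{12};|\delta|>\varepsilon^{-1/22}\big]+\E\big[S^{12};S>\varepsilon^{-1/22}\big]\le C\varepsilon^{80}\big(1+\Theta\varepsilon^{4/11}\big).
\]
Since $\sum\kappa^4\le1$, we have shown that
\[
\Big|\frac d{d\alpha}\E F(D)\Big|\le C\,\E F(D)+C\varepsilon^{80}\big(1+\Theta\ell^{-4/11}\big).
\]
Gronwall's inequality and Step 2 give $\Theta\le C+C\ell^{-4/11}\Theta$. So $\Theta\le C$ for large $\ell$, and \eqref{eq:tail} finishes the proof.
\end{proof}

\subsection{The comparison}

\begin{proof}[Proof of Theorem~\ref{thm:index} for admissible noise]
Fix $\ell$ as in Lemma~\ref{lem:entries} and take $r=1$. Let $Y$ be either $\Phi[Q]-\pi\ind q$ or $\Psi[Q]$, as a function of the noise. By \eqref{eq:phi}, it is a constant plus the trace of a function of $\eta^{-1/2}(H+\hat X)\eta^{-1/2}$ whose total variation is at most $\pi$. By interlacing, changing one entry of $X$ changes $Y$ by at most $C$.

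Let $\mathsf g$, $\mathsf g'$ and $\mathsf d$ be the $\{i,l\}$ blocks of $\tG$, $\Sigma G\eta G\Sigma$ and $\kappa_{il}(\delta e_le_i^*+\bar\delta e_ie_l^*)$. Let $S$ be one plus the largest modulus of an entry of $\mathsf g$. By \eqref{eq:ward}, the entries of $\mathsf g'$ are also at most $S$. The increment $\delta$ changes $\log Q(z)$ and $\Tr K$ by
\[
\log\det[I+\mathsf d\mathsf g]\qquad\text{and}\qquad-\Tr[(I+\mathsf d\mathsf g)^{-1}\mathsf d\mathsf g'] ,
\]
and $\Phi=\im\log Q-\re\Tr K$, $\Psi=-\im\Tr K$. So for $1\le m\le4$ the $m$th derivative of $Y$ along the increment $s\delta$ is at most $C(\kappa_{il}|\delta|S)^m$. As before, this holds at $s=0$ always, and on $[0,1]$ if $\kappa_{il}|\delta|S\le1/4$. For larger $\delta$ we use the interlacing bound. Thus for every $\delta$,
\[
|R_{il}|\le C(\kappa_{il}|\delta|S)^4\quad\text{if }g=f(Y),\qquad|R_{il}|\le C(1+|Y|)(\kappa_{il}|\delta|S)^4\quad\text{if }g=Y^2,
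\]
where $f$ is any function whose first four derivatives are $O(1)$. Lemma~\ref{lem:entries} gives $\E(|\delta|S)^8\le C$. By \eqref{eq:lind} and \eqref{eq:kappa},
\[
\Big|\frac d{d\alpha}\E f(Y)\Big|\le C,\qquad\Big|\frac d{d\alpha}\E Y^2\Big|\le C(1+\E Y^2)^{1/2}.
\]
Every $1$-Lipschitz function is within $1$ of such an $f$. So between $\alpha=0$ and $\alpha=1$, both $\|Y\|_2$ and the law of $Y$ in the metric $d_W$ move by at most $C$. For Gaussian noise $\|\Psi[Q]\|_2\le6\ell+C$, hence $\|\Psi[Q]\|_2\le C$ for both noises. Lemma~\ref{lem:smooth} now transfers the comparison from $\Phi[Q]-\pi\ind q$ to $\pi\Delta$.
\end{proof}

\section{Returning to generalized singular values}\label{sec:return}

\subsection{The two counts}

Dividing $A$ and $B$ by $\sqrt\theta$, we may assume $\theta=1$, and we drop it from $p_\theta$ and $h_\theta$. For $u\in(0,1)$ take
\[
H=\begin{bmatrix}0&A^*&B^*\\A&(1-u)^{-1}I&0\\B&0&-u^{-1}I\end{bmatrix}.
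\]

\begin{lemma}\label{lem:gsvd}
The polynomial $h$ has $k$ roots, all in $[0,1]$. If $h(u)\ne0$, then $q(0)\ne0$ and $\Delta=N(u)-N_\infty(u)$.
\end{lemma}
\begin{proof}
The Schur complement of the last two diagonal blocks in $H+\hat X$ is $(u-1)W_1+uW_2$. So $\ind Q=n_2+N(u)$.

Let $F(x,a,b)$ be the expected determinant of $H+\hat X$ with its three diagonal blocks replaced by $xI,aI,bI$. It is stable by Lemma~\ref{lem:stable}, and
\begin{equation}\label{eq:Fp}
F(x,a,b)=a^{n_1}b^{n_2}\,p(x,-1/a,-1/b).
\end{equation}
So the homogeneous polynomial $p$ is stable, and $q(0)$ is a nonzero multiple of $h(u)$. Computing with Gaussian noise and using $n\ge k$, we see that $p>0$ on the connected set where $x,y,z\ge0$ and either $x>0$ or $yz>0$. By Hurwitz's theorem $p(0,y,z)$ is stable. Hence $h$ is real-rooted, has leading coefficient $p(0,1,1)>0$, and has no roots outside $[0,1]$.

Take the branch of $\log p$ that is real on that connected set. Then \eqref{eq:Fp} holds for the logarithms, as one checks at $x=a=b$ large and positive. Following $\log h$ through $\HH$ from $(1,\infty)$ to $u$ gives $\im\log p(0,u-1,u)=\pi N_\infty(u)$. At $a=1/(1-u)$ and $b=-1/u$ we have $\arg a=0$ and $\arg b=\pi$. So $\ind q=n_2+N_\infty(u)$.
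\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:sup}]
If $h(u)\ne0$, Theorem~\ref{thm:main} follows from Theorem~\ref{thm:index} and Lemma~\ref{lem:gsvd}. For the variance, note that the standard deviation of $\Delta$ is within $|\E\Delta|\le C$ of $\|\Delta\|_2$. Both counts are bounded and right-continuous. So at a root we can pass to the limit from the right, along a sequence on which $v$ converges.

The function $N$ is monotone with values in $[0,k]$, and $N_\infty$ decreases from $k$ to $0$ by jumps at the roots of $h$. Hence $\sup_u|N-N_\infty|$ is the largest of at most $2k$ one-sided limits at these roots. By Fatou's lemma each limit obeys the tail bound of Theorem~\ref{thm:index}. A union bound gives Theorem~\ref{thm:sup}.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}

Take $A=B=I_k$ and Gaussian noise with square blocks $X_1,X_2$. If $u=\frac12+\frac{\sqrt\theta}4x$, then for fixed $k$ and $X$, as $\theta\to0$,
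\[
\frac2{\sqrt\theta}\big((u-1)W_1+uW_2\big)\to xI-Y,\qquad Y=X_1+X_1^*-X_2-X_2^* .
\]
The determinants converge coefficientwise in $x$, and so do their expectations. In the variable $x$, the generalized singular values therefore tend to the eigenvalues of $Y$, which is a multiple of a GOE or GUE matrix. The roots of $h_\theta$ tend to those of $\E\det[xI-Y]$, a rescaled Hermite polynomial \cite{marcus}.

On a compact interval inside the bulk, the counting function of the Hermite roots is within $O(1)$ of the semicircle prediction, by the Plancherel--Rotach asymptotics \cite[Theorem 8.22.9]{szego}. By \cite[Theorem 1.2]{blz}, the largest excess of the eigenvalue count over that prediction on a symmetric interval of this kind, divided by $\log k$, tends in probability to $\pi^{-1}\sqrt{2/\beta}$. So if $\theta=\theta_k\to0$ fast enough, this lower bound and Theorem~\ref{thm:sup} give
\[
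\frac{\sup_u|N(u)-N_\infty(u)|}{\log k}\to\frac1\pi\sqrt{\frac2\beta}\qquad\text{in probability.}
\]
Similarly, the number of positive eigenvalues of $Y$ is asymptotically normal with variance $\log k/(\beta\pi^2)$ \cite{gus,orourke}. This forces $v/\log k\to1$ at $u=1/2$. Finally, $\E N(u)$ is continuous in this example while $N_\infty$ jumps, so $\sup_u|\E N(u)-N_\infty(u)|\ge1/2$.

\section{Conclusion}

Marcus asked for the law of the generalized singular values of a pair with Gaussian noise, and suggested that the many parameters involved might be captured by natural relations between the two matrices \cite{marcus}. Theorem~\ref{thm:main} does not give an exact law. It gives the law of each count up to a bounded error, and shows that to this accuracy the mean depends on the pair only through $\det[xI+yA^*A+zB^*B]$.

Our results concern one value of $\theta$ at a time, and the Gaussian approximation concerns one threshold at a time. We have not proved a joint approximation, nor Theorem~\ref{thm:sup} for non-Gaussian noise. The third moments are used only in \eqref{eq:lind}, and we do not know whether that assumption can be dropped.

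\end{document}
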